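# Soft State Aggregation That Works under Every Sampling Policy: Order $d^3/\epsilon$ Clusters at Fixed Discount

Claude

*Autonomous unpublished manuscript*

## Abstract

With a lookup table, the limit of Q-learning does not depend on how the agent explores. With state aggregation it does. We ask how many soft clusters are needed for every greedy action to be within $\epsilon$ of optimal under *every* sampling policy. For finite MDPs with $d$ actions, payoffs in $[0,1]$ and horizon $H=1/(1-\gamma)$, we present 1) for $\epsilon\le1$, a clustering of size at most $6d^3H^2/\epsilon$, built from the optimal Q-values, that has this property even under adaptive exploration, 2) for $d\ge5$ and $\epsilon\le1/200$, a worst-case lower bound of order $d^3/\epsilon$, which is tight at every fixed discount, 3) for $d\ge5$ and $\epsilon\le H^{-4}/1600$, a lower bound of order $(d^3H+H^2)/\epsilon$, which is tight for every fixed $d$, and 4) a trade-off in the range of 2): if each state may belong to only $k\le d$ clusters, the worst-case size at fixed discount is $2^{d/k}/\epsilon$ up to factors polynomial in $d$.

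## 1 INTRODUCTION

Singh, Jaakkola & Jordan (1995) identified the limit of Q-learning with soft state aggregation, and observed that it changes with the sampling policy. Their theory does not say whether the limit leads to good actions. A clustering that works under one way of exploring may fail under another.

Guarantees that hold however the states are weighted are known for hard aggregation. Grouping states with similar optimal Q-values works (Tsitsiklis & Van Roy, 1996), and uses $(O(H^2/\epsilon))^d$ clusters however large the MDP is (Hutter, 2016). The best bound we know of is $O(d\,2^dH^2/\epsilon)$, due to Majeed & Hutter (2021). They remove the exponential only by changing the decision process, so that each action becomes a sequence of binary decisions. For soft aggregation there are bounds on the value error of a given clustering (Li & Bertsekas, 2025), but these show no advantage over hard clusters.

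In this paper we show that soft clusters reduce $d\,2^d$ to $d^3$, with no change to the actions or the algorithm, and that $d^3$ cannot be improved. The gain comes from the rule by which Singh *et al.* recover the Q-values of a state, namely by averaging over its clusters. No single cluster has to rank the actions correctly. It is enough that each cluster votes against one bad action and is nearly neutral about the others.

**Problem Definition and Notation:** An MDP has a finite state space $S$, $d$ actions, transition probabilities $P^a(s,s')$, mean payoffs $R^a(s)\in[0,1]$ and discount factor $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$, and $V^*,Q^*$ for the optimal values. Action $a$ is *$\epsilon$-good* at $s$ if $Q^*(s,a)\ge V^*(s)-\epsilon$. A policy that takes only $\epsilon$-good actions loses at most $\epsilon H$. Conversely, a deterministic policy that loses at most $\epsilon$ from every state takes only $\epsilon$-good actions. The letter $c$ denotes positive absolute constants.

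### 1.1 ROBUST SOFT CLUSTERINGS

A soft clustering assigns state $s$ to cluster $x$ with probability $P(x|s)$. The members of $x$ form the set $S_x=\{s:P(x|s)>0\}$, and empty clusters are discarded. The *overlap* is the largest number of clusters containing one state, so hard clusterings have overlap 1. From a table $Q(x,a)$ we form

$$Q(s,a)=\sum_xP(x|s)Q(x,a),\qquad V(x)=\max_aQ(x,a),\qquad U(s)=\sum_xP(x|s)V(x),$$

$$W(s,a)=R^a(s)+\gamma\sum_{s'}P^a(s,s')U(s').$$

The *greedy* actions at $s$ are those that maximize $Q(s,\cdot)$.

A *sampling policy* is a stationary policy $\pi$ with all $\pi(a|s)>0$ whose chain is ergodic, with steady-state distribution $P^\pi$. The limit of Q-learning given by Theorem 1 of Singh *et al.* is the unique solution of

$$Q(x,a)=\sum_sP^\pi(s|x,a)\,W(s,a),\qquad P^\pi(s|x,a)\propto P(x|s)P^\pi(s)\pi(a|s).\tag{1}$$

Their Corollary 1 writes the weights without the factor $\pi(a|s)$. That factor is part of the limiting sample frequencies, and cancels when $\pi$ does not depend on the state. Our upper bounds hold for both forms. Our lower bounds use state-dependent policies and concern Equation 1.

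A clustering is **$\epsilon$-robust** if, for every sampling policy, every greedy action of the solution of Equation 1 is $\epsilon$-good, at every state. We use throughout the quantities

$$\ell(x,a)=\min_{s\in S_x}Q^*(s,a),\qquad u(x,a)=\max_{s\in S_x}Q^*(s,a),\qquad \mathrm{wd}(x)=\max_{S_x}V^*-\min_{S_x}V^*,$$

and call $\mathrm{wd}(x)$ the *width* of $x$.

## 2 A GENERAL CONFINEMENT THEOREM

Under adaptive exploration the iterates of Q-learning need not converge. We first show that they are still confined to known intervals.

At step $t$, a pair $(s_t,a_t)$, a cluster $x_t$ containing $s_t$, and a step size $\alpha_t\in[0,1]$ are chosen in any way that depends on the past. Given these choices and the past, the payoff $r_t\in[0,1]$ has mean $R^{a_t}(s_t)$, the next state is $s'_t\sim P^{a_t}(s_t,\cdot)$, and $y_t\sim P(\cdot|s'_t)$. The update is

$$Q_{t+1}(x,a)=(1-\alpha_t(x,a))Q_t(x,a)+\alpha_t(x,a)\big[r_t+\gamma V_t(y_t)\big],$$

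where $\alpha_t(x,a)$ equals $\alpha_t$ at $(x_t,a_t)$ and is zero elsewhere. We assume that $\sum_t\alpha_t(x,a)=\infty$ and $\sum_t\alpha_t(x,a)^2<\infty$ for all $(x,a)$, with probability one. Let $D(Q)$ be the largest distance from an entry $Q(x,a)$ to its interval $[\ell(x,a),u(x,a)]$.

**Theorem 1:** Suppose that every cluster has width at most $\eta$ and has an action that is optimal at all its members. Then $\limsup_tD(Q_t)\le\gamma\eta H$ with probability one. The solution of Equation 1 also satisfies $D(Q)\le\gamma\eta H$, even if its weights are replaced by arbitrary distributions on the sets $S_x$.

**Proof:** We adapt the contraction argument of Tsitsiklis & Van Roy (1996), also used by Li & Bertsekas (2025). For hard clusters the hypothesis appears in Hutter (2016).

Let $s\in S_y$. Every entry of $y$ is at most $V^*(s)+\eta+D(Q)$, and the entry of the shared optimal action is at least $V^*(s)-\eta-D(Q)$. Hence $|U-V^*|\le\eta+D(Q)$, and

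$$|W(s,a)-Q^*(s,a)|\le\gamma(\eta+D(Q)).\tag{2}$$

For a solution of Equation 1 this gives $D\le\gamma(\eta+D)$, as required.

The online iterates are bounded by $\max(H,\|Q_0\|_\infty)$. The update target is therefore $W_t(s_t,a_t)+\xi_t$, where $\xi_t$ is a bounded martingale difference. Fix $(x,a)$. By martingale convergence, the tails $\tau_t=\sum_{i\ge t}\alpha_i(x,a)\xi_i$ exist and tend to zero with probability one. The sequence $q_t=Q_t(x,a)+\tau_t$ obeys

$$q_{t+1}=(1-\alpha_t(x,a))q_t+\alpha_t(x,a)\big[W_t(s_t,a_t)+\tau_t\big].$$

Let $D_\infty=\limsup_tD(Q_t)$. Whenever $\alpha_t(x,a)>0$, Equation 2 puts the bracket within $\gamma(\eta+D_\infty)+o(1)$ of $[\ell(x,a),u(x,a)]$. Distance to an interval is convex and the step sizes sum to infinity, so $q_t$ satisfies the same asymptotic bound. Thus $D_\infty\le\gamma(\eta+D_\infty)$. $\square$

## 3 ROBUST CLUSTERINGS OF POLYNOMIAL SIZE

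We now apply Theorem 1 to a specific clustering. Fix $1\le k\le d$ and let $\eta=\epsilon/(2kH)$. Partition the actions into blocks $E_1,\dots,E_k$ of size at most $\lceil d/k\rceil$. Partition $[0,H]$ into $\lceil H/\eta\rceil$ intervals of length at most $\eta$.

For each state $s$, let $I(s)$ be the interval containing $V^*(s)$, let $a(s)$ be an optimal action, and let $B(s)$ be the set of actions that are not $\epsilon$-good. Assign $s$ with probability $1/k$ to each of the clusters labeled

$$\big(I(s),\ a(s),\ i,\ B(s)\cap E_i\big),\qquad i=1,\dots,k.$$

For $k=1$ this is essentially the abstraction of Majeed & Hutter (2021). The new step is to divide the description of $B(s)$ among several clusters.

**Corollary 1:** This clustering is $\epsilon$-robust, has overlap $k$, and has at most

$$d\,k\,2^{\lceil d/k\rceil}\,\lceil 2kH^2/\epsilon\rceil$$

clusters. For $k=d$ and $\epsilon\le1$ this is at most $6d^3H^2/\epsilon$. Under any exploration scheme of Section 2, there is with probability one a finite time after which all greedy actions are $\epsilon$-good.

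**Proof:** Counting labels gives the size, and the hypothesis of Theorem 1 holds. Let $I(s)\subseteq[z,z+\eta]$ and $b\in B(s)$. Every cluster $x$ of $s$ has $\ell(x,a(s))\ge z$ and $u(x,b)\le z+\eta$. The cluster whose block contains $b$ has $u(x,b)\le z+\eta-\epsilon$. For any table, therefore,

$$Q(s,a(s))-Q(s,b)\ge\epsilon/k-\eta-2D(Q).$$

At $D(Q)=\gamma\eta H$ the right side equals $\eta>0$. Both claims now follow from Theorem 1. $\square$

## 4 LOWER BOUNDS

For $k=d$ the construction pays one factor of $d$ to name an optimal action and one to name a bad action. It pays a third because a vote of weight $1/d$ must exceed the width of the clusters. The next theorem shows that no choice of clustering probabilities avoids this cost.

**Theorem 2:** Let $d\ge5$ and $\gamma\in[0,1)$.

(a) If $0<\epsilon\le1/200$, there is an MDP on which every $\epsilon$-robust clustering has at least $c\,d^3/\epsilon$ clusters. On the same MDP, overlap at most $k\le d$ requires at least $c\,k\,2^{d/k}/\epsilon$ clusters.

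(b) If $0<\epsilon\le H^{-4}/1600$, there is an MDP on which every $\epsilon$-robust clustering has at least $c\,(d^3H+H^2)/\epsilon$ clusters.

### 4.1 A FAMILY OF MDPS

Put $n=d-3$, $\Delta=2\epsilon$ and $w=1/100$. Take an integer $N\ge\max(4n^42^n,H)/\Delta$, and let $m$ be either $0$ or $\lfloor H\rfloor$. The actions are $0,1,\dots,n+2$, and the nonzero ones are called *regular*. A *pattern* is a nonempty proper subset of $[n]=\{1,\dots,n\}$.

Each state $s$ has a level $v(s)$ and a pattern $Z(s)$. The states form tiers $i=0,\dots,3m$, with base levels $h_i=H/4+2wi$.

- Tier $3j$ is called *zone* $j$. It has one state for each pattern and each of the $N$ levels $h_{3j}+w/N,\ h_{3j}+2w/N,\dots,h_{3j}+w$. Every regular action leads to a uniformly random state of the same zone.
- For $j<m$, tiers $3j+1$ and $3j+2$ each contain a single *test state* at the base level, with patterns $\{1\}$ and $\{2\}$ respectively. From these states, odd regular actions lead uniformly into zone $j$, and even ones lead uniformly into zone $j+1$.

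Levels in different tiers differ by at least $w$. Write $j(s,a)$ for the destination zone of a regular action, and $\bar v_j$ for the mean level of zone $j$. Regular actions pay

$$R^a(s)=v(s)-\gamma\bar v_{j(s,a)}-\Delta\,\mathbf 1[a\notin Z(s)].$$

Action 0 pays $R^{n+1}(s)-5w$. It moves like action $n+1$, except that with probability $w/H$ it jumps to a uniformly random state of $S$. All payoffs lie in $[0,1]$, because $(1-\gamma)v\in[0.25,0.32]$, $|v(s)-\bar v_{j(s,a)}|\le7w$ and $\Delta\le w$.

For any function $U$ with values in $[0,H]$,

$$W(s,0)\le W(s,n+1)-4w.\tag{3}$$

It follows that $v$ solves the Bellman optimality equation. Thus $V^*=v$, and the $\epsilon$-good actions at $s$ are exactly those in $Z(s)$. For a given table, let $e_j$ be the mean of $U-v$ over zone $j$. For regular $a$,

$$W(s,a)=Q^*(s,a)+\gamma e_{j(s,a)},\qquad Q^*(s,a)=v(s)-\Delta\,\mathbf 1[a\notin Z(s)].\tag{4}$$

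From now on, fix an $\epsilon$-robust clustering of this MDP.

### 4.2 EXTREME SAMPLING POLICIES

By spending most of its time on action 0, a sampling policy can decide which member of a cluster determines each regular entry.

**Lemma 1:** For each regular action $a$, choose an ordering of $S$, and let $\sigma_a(x)$ be the first member of $S_x$. There are distributions $p(\cdot|x)$ on $S_x$ and a table with entries in $[0,H]$ such that

$$Q(x,a)=W(\sigma_a(x),a)\quad(a\ne0),\qquad Q(x,0)=\sum_sp(s|x)W(s,0),\tag{5}$$

and every state $s$ has a greedy action in $Z(s)$.

**Proof:** Let $\pi_\beta(a|s)=e^{-\beta\,\mathrm{rank}_a(s)}/d$ for regular $a$. Give the remaining probability, at least $1/d$, to action 0. The jumps make the chain ergodic, with $P^{\pi_\beta}(s)\ge w/(dH|S|)$ for all $\beta>0$. Hence $P^{\pi_\beta}(\cdot|x,a)$ concentrates on $\sigma_a(x)$ as $\beta\to\infty$.

Pass to a subsequence along which the solutions of Equation 1 and the weights of action 0 converge. The limit satisfies Equation 5. The inequalities $\max_{a\in Z(s)}Q(s,a)\ge Q(s,b)$ hold for each $\beta$ by robustness, and so hold in the limit. $\square$

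For a pattern $Z$, consider the following system, in which only regular actions appear and $V$ maximizes over these:

$$Q(x,a)=\min_{s\in S_x}W(s,a)\quad(a\in Z),\qquad Q(x,b)=\max_{s\in S_x}W(s,b)\quad(b\notin Z).$$

It is a $\gamma$-contraction that preserves $[0,H]$. Denote its solution by $Q^Z$, and the associated quantities by $V^Z,U^Z,W^Z,e^Z$.

**Lemma 2:** Every state $s$ with pattern $Z$ has an action $a\in Z$ such that $Q^Z(s,a)\ge Q^Z(s,b)$ for all regular $b$.

**Proof:** Order the states by increasing $W^Z(\cdot,a)$ for $a\in Z$, and by decreasing $W^Z(\cdot,b)$ for regular $b\notin Z$. Apply Lemma 1, and extend $Q^Z$ by $Q^Z(x,0)=\sum_sp(s|x)W^Z(s,0)$. By Equation 3 this entry is below $Q^Z(x,n+1)$, so $V^Z$ is unchanged. The extended table solves Equation 5. That system is a contraction, so the extended table is the one provided by Lemma 1. $\square$

### 4.3 COUNTING CLUSTERS

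The core of the lower bound is combinatorial. It is proved in Appendix A.

**Lemma 3:** Consider $M$ clusters whose members all lie in one zone. Suppose that each state $s$ of the zone has an action $a\in Z(s)$, and a nonempty collection of these clusters containing $s$, with weights $\varphi_x>0$, such that

$$\sum_x\varphi_x\,[\ell(x,a)-u(x,b)]\ge0\qquad\text{for all }b\in[n]\setminus Z(s).\tag{6}$$

Then $M\ge c\,n^3/\Delta$. If every collection has at most $k\le n$ clusters, then also $M\ge c\,k\,2^{n/k}/\Delta$.

**Proof of Theorem 2:**

**Case 1: One Zone.** Take $m=0$. By Equation 4, $W^Z$ and $Q^*$ differ by a constant on regular actions. Hence $Q^Z(x,a)-Q^Z(x,b)=\ell(x,a)-u(x,b)$ for $a\in Z$ and $b\in[n]\setminus Z$. Lemma 2 gives Equation 6 with $\varphi_x=P(x|s)$, and Lemma 3 gives part (a). For $n<k\le d$ we have $k2^{d/k}\le4d$, so the second bound follows from the first. This case also proves part (b) when $H<2$.

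**Case 2: Many Zones.** For $H\ge2$ take $m=\lfloor H\rfloor$. Call a cluster *pure* if it lies in one tier, and *mixed* otherwise. In Appendix B we prove that each of the $m+1$ zones has at least $c\,n^3/\Delta$ pure clusters, and that each of the first $m$ zones has at least $cH/\Delta$. Summing over zones gives part (b). $\square$

## 5 SUMMARY AND FUTURE WORK

Soft aggregation can protect the greedy policy from every choice of sampling policy, with a number of clusters that is polynomial in the number of actions and independent of the number of states. In the ranges of Theorem 2, the worst-case number is $\Theta(d^3/\epsilon)$ for fixed $\gamma$ and $\Theta(H^2/\epsilon)$ for fixed $d$. Substantial softness is needed, since polynomial size requires overlap $\Omega(d/\log d)$.

We have not determined the joint dependence on $d$ and $H$, which for small $\epsilon$ lies between $(d^3H+H^2)/\epsilon$ and $d^3H^2/\epsilon$. Also, like the hard aggregations it improves on, our clustering is defined through $Q^*$. The results say how compact a representation an adaptive method can aim for. Finding such a representation online remains open.

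## A Counting clusters in one zone (Lemma 3)

If $M>N/(4n)\ge n^32^n/\Delta$, both bounds hold. Assume then that $N\ge4nM$.

**Choosing a level.** Call a level $v$ *generic* if neither $v$ nor $v-\Delta$ equals any $\ell(x,a)$ with $a\in[n]$. At least $N-2nM\ge N/2$ levels are generic. For a level $v$, define

$$t_x=\frac{v-\max_{a\in[n]}\ell(x,a)}{\Delta},$$

and call $x$ *active* if $0<t_x<1$.

Let $f:(0,\infty)\to[0,1]$ be nonincreasing. The levels are spaced $w/N$ apart. For fixed $x$, the sum of $f(t_x)$ over levels with $t_x>0$ is therefore at most $1+(N\Delta/w)\int f$. Averaging shows that some generic level satisfies

$$\sum_{x\text{ active}}f(t_x)\le\frac14+200M\Delta\int_0^\infty f.\tag{7}$$

**A covering condition.** At a generic level $v$, put

$$G_x=\{a\in[n]:\ell(x,a)>v-\Delta\},\qquad B_x=\{b\in[n]:u(x,b)<v\}.$$

Take the state with level $v$ and pattern $Z$, together with its action $a$ and its collection. Every cluster $x$ in the collection contains this state. Hence $G_x\subseteq Z$, $B_x\cap Z=\emptyset$, and

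$$u(x,b)\ge v-\Delta\,\mathbf 1[b\in B_x]\qquad(b\in[n]\setminus Z).$$

If $a\notin G_x$, genericity gives $\ell(x,a)<v-\Delta$, so the term of $x$ in Equation 6 is strictly negative for every $b$. Discard these clusters. The remaining collection $C(Z)$ is nonempty and still satisfies Equation 6. Each of its clusters is active, has $a\in G_x$, and satisfies

$$\ell(x,a)-u(x,b)\le\Delta(\mathbf 1[b\in B_x]-t_x).$$

Therefore

$$\sum_{x\in C(Z)}\varphi_x\mathbf 1[b\in B_x]\ \ge\sum_{x\in C(Z)}\varphi_xt_x>0\qquad(b\in[n]\setminus Z).\tag{8}$$

**Bounded overlap.** Choose the level using $f=\mathbf 1_{(0,1)}$, and let $L$ be the number of active clusters. By Equation 8, the sets $B_x$ with $x\in C(Z)$ have union $[n]\setminus Z$. The $2^n-2$ patterns thus have distinct nonempty collections, which forces $L\ge n$. If the collections have size at most $k\le n$, then

$$2^{n-1}\le\sum_{i\le k}\binom Li\le(eL/k)^k,\qquad\text{so}\qquad L\ge\frac{k\,2^{n/k}}{2e}.$$

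Equation 7 gives $M\ge L/(400\Delta)$. This proves the second bound. Since $L\ge n$ holds without any restriction on the collections, it also proves the first bound for $n<64$.

**Unrestricted overlap.** Let $n\ge64$, and choose the level using $f(t)=e^{-nt/45}$. Give each active cluster the mass $\omega_x=f(t_x)$, and let $\Omega$ be the total mass. By Equation 7,

$$\Omega\le\tfrac14+9000M\Delta/n.$$

It suffices to prove $\Omega\ge n^2/20$.

We first exclude the actions that are served by many clusters. While some action $a$ lies in $G_x$ for surviving active clusters of total mass more than $4\Omega/n$, add $a$ to a set $T$ and delete those clusters. This stops with $|T|\le n/4$. At least $2^{3n/4-1}$ patterns $Z$ avoid $T$. For these patterns all of $C(Z)$ survives, because $G_x\subseteq Z$.

We next give each such pattern a short description, using the greedy argument for weighted set cover (Chvátal, 1979). Start from $Y=[n]\setminus Z$. Summing Equation 8 over $b\in Y$ shows that some $x\in C(Z)$ has $|B_x\cap Y|\ge t_x|Y|$. While $|Y|>n/32$, select such an $x$ and remove $B_x$ from $Y$.

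The selected clusters are distinct, and each multiplies $|Y|$ by at most $e^{-t_x}$. Their values of $t_x$ therefore sum to less than $\ln32+1<4.5$, and the product of their masses is at least $e^{-n/10}$. The selected set and the final $Y$ together determine $Z$.

Finally we count descriptions. The selected clusters share an action $a\in G_x$, for which there are $n$ choices. Given $a$, the number of sets of surviving clusters that have $a\in G_x$ and mass product at least $e^{-n/10}$ is at most

$$e^{n/10}\prod_{x\text{ surviving},\ a\in G_x}(1+\omega_x)\le e^{n/10+4\Omega/n}.$$

There are at most $(32e)^{n/32}\le e^{0.14n}$ choices of the final $Y$. Hence

$$2^{3n/4-1}\le n\,e^{0.24n+4\Omega/n}.$$

For $n\ge64$ this gives $4\Omega/n\ge0.279n-\ln(2n)\ge n/5$. $\square$

## B Dependence on the horizon (Theorem 2, Case 2)

Here $H\ge2$ and $\Delta\le H^{-4}/800$. Put $\kappa=2H^2\Delta$ and $p_0=2\kappa/w$. Then

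$$2\kappa<w,\qquad 8\Delta\le w,\qquad p_0\le\frac1{2H^2},\qquad p_0\kappa\le\Delta.$$

**Step 1: Robustness forces accurate values.** Define an operator on vectors $V$ of cluster values by

$$(FV)(x)=\max_{s\in S_x,\ a\ne0}\big[v(s)+\gamma e_{j(s,a)}\big],$$

where $e$ is computed from $V$. It is monotone, and adding a constant to $V$ adds $\gamma$ times that constant to $FV$. Let $V^+$ be its fixed point, with associated $U^+$ and $e^+$. For $s$ in zone $j$ we have $U^+(s)\ge v(s)+\gamma e_j^+$, so $e^+_j\ge0$.

By Equations 3 and 4, every table in Lemmas 1 and 2 satisfies $V\le FV$, and hence $V\le V^+$. Actions $n+1$ and $n+2$ belong to no pattern, and together reach all destination zones of any state. Consequently

$$(FV^Z)(x)=\Delta+\max\{Q^Z(x,n+1),Q^Z(x,n+2)\}\le V^Z(x)+\Delta,\tag{9}$$

which gives $V^+-H\Delta\le V^Z\le V^+$.

Let $s$ lie in zone $j$ and have pattern $Z$, and put $y=v(s)+\gamma e^Z_j$. For $b\in\{n+1,n+2\}$, every cluster of $s$ has $Q^Z(x,b)\ge y-\Delta$. By Lemma 2, the $P(\cdot|s)$-average of these entries is at most $Q^Z(s,a)\le y$. The maximum in Equation 9 thus has average at most $y+\Delta$, and $U^Z(s)\le y+2\Delta$. It follows that

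$$U^+(s)\le v(s)+\gamma e_j^++(H+2)\Delta.$$

Averaging over the zone gives $e_j^+\le H(H+2)\Delta\le\kappa$.

So all tables in Lemmas 1 and 2 have $e_j\le\kappa$. Also $e_j^Z\ge-H\Delta$, so $|W^Z(s,a)-v(s)|\le\kappa$ for every state and regular action.

**Step 2: Mixed clusters are rarely used.** Let $s$ be any state, with pattern $Z$ and with the action $a$ of Lemma 2. For regular $b\notin Z$, Step 1 gives

$$Q^Z(x,a)-Q^Z(x,b)\le2\kappa-\mathrm{wd}(x).$$

The left side has nonnegative average under $P(\cdot|s)$, and mixed clusters have width at least $w$. Hence $s$ gives total probability at most $p_0$ to mixed clusters.

The terms of mixed clusters are strictly negative, so they may be dropped from the average. For a pure cluster in a zone, the term equals $\ell(x,a)-u(x,b)$ by Equation 4. The pure clusters of each zone therefore satisfy the hypothesis of Lemma 3, and number at least $c\,n^3/\Delta$.

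**Step 3: Two orderings.** Fix $j<m$. Apply Lemma 1 twice, each time with one ordering for all regular actions. The first lists the states by decreasing level. The second is the same, except that zone $j$ is reversed in place. Primes refer to the second table.

In either table, the first member $\sigma(x)$ lies in the highest tier that meets $x$. Equation 3 and Step 1 give

$$Q(x,0)\le\max_{S_x}v+\kappa-4w\le v(\sigma(x))-2w.$$

So action 0 does not attain $V(x)$ if all destination zones of $\sigma(x)$ have error at least $-w$.

Call $x$ *high* if it meets zone $j+1$ or a higher tier. For high $x$, both orderings select the same member. That member has maximal level in $x$, and its destination zones all lie above $j$. Every cluster of a state in those zones is high. Evaluating an optimal action of $\sigma(x)$ gives, in both tables,

$$\min_{i>j}e_i\ge\gamma\min_{i>j}e_i.$$

These errors are therefore nonnegative, and action 0 plays no role in high clusters. On high clusters, $V$ and $V'$ then solve the same closed contraction system, so they agree there. In particular, $e_i=e_i'\in[0,\kappa]$ for $i>j$.

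**Step 4: The test states tie zone $j$ to zone $j+1$.** In either table put $g=\gamma(e_{j+1}-e_j)$. The test state $s$ in tier $3j+1$ has $Q(s,1)\ge Q(s,2)$.

Its high clusters are mixed, so they have total probability $p\le p_0$. In them, $Q(x,1)-Q(x,2)\le\Delta+\kappa$. In its other clusters, $\sigma(x)$ is one of the two test states between zones $j$ and $j+1$, so $Q(x,1)-Q(x,2)\le\Delta-g$. Thus

$$(1-p)g\le\Delta+p_0\kappa\le2\Delta,$$

and $g\le4\Delta$. The test state in tier $3j+2$ gives $g\ge-4\Delta$ in the same way.

Since $\gamma\ge1/2$, both tables have $|e_j-e_{j+1}|\le8\Delta$. So $\delta=e_j-e'_j$ satisfies $|\delta|\le16\Delta$. Moreover $e_j,e'_j\ge-w$, so action 0 plays no role in any cluster that meets zone $j$.

**Step 5: Widths accumulate over the horizon.** A pure cluster in zone $j$ has

$$V(x)-V'(x)=\mathrm{wd}(x)+\gamma\delta.$$

A mixed cluster that meets zone $j$ has $V(x)-V'(x)\ge-|\delta|$. Indeed, the difference is zero if the cluster is high, at least $-\gamma|\delta|$ if its first member is a test state below zone $j+1$, and at least $\gamma\delta$ if its first member is in zone $j$.

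Draw $s$ uniformly from zone $j$, and then $x\sim P(\cdot|s)$. The mean of $V(x)-V'(x)$ is $\delta$, so

$$\mathbb E\big[\mathrm{wd}(x)\mathbf 1[x\text{ pure}]\big]\le(1-\gamma+2p_0)|\delta|\le32\Delta/H.$$

By Step 2 and Markov's inequality, $x$ is pure and has width at most $128\Delta/H$ with probability at least $1-\frac18-\frac14>\frac12$. Such clusters therefore cover at least half of the zone. Each contains at most a fraction

$$\frac{128\Delta}{Hw}+\frac1N\le\frac{12801\Delta}{H}$$

of its states. Zone $j$ thus has at least $H/(25602\Delta)$ pure clusters. $\square$

## References

V. Chvátal. (1979) A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235.

M. Hutter. (2016) Extreme state aggregation beyond Markov decision processes. *Theoretical Computer Science*, 650:73–91. Earlier version: arXiv:1407.3341.

Y. Li & D. Bertsekas. (2025) An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324.

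S. J. Majeed & M. Hutter. (2021) Reducing planning complexity of general reinforcement learning with non-Markovian abstractions. arXiv:2112.13386.

S. P. Singh, T. Jaakkola, & M. I. Jordan. (1995) Reinforcement learning with soft state aggregation. In *Advances in Neural Information Processing Systems 7*, pages 361–368.

J. N. Tsitsiklis & B. Van Roy. (1996) Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94.
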